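# The Ceiling Is Nearly Optimal: Limits of Hypothesis-Free Certificates for Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Every Bayes-optimal noise predictor obeys a ceiling on its Jacobian, so one violation proves that a model is wrong, whatever the data law. We ask how much more a certificate of this kind can detect. We allow it to inspect the log-density and all its derivatives up to any fixed order, to tolerance $\delta$, at $M$ freely chosen points and noise levels of the schedule. Error is the mean squared distance to the nearest Bayes predictor, taken at the smallest noise level under the model's own marginal.

In dimension $D$, a model given by a density and obeying the ceiling everywhere has error at most $D$. We construct such a model with error $\Omega(D/\log^2M)$ that **no** certificate refutes: any $M$ of its readings agree, to within $\delta$, with those of a genuine data law. This holds whenever $D\le1/\delta\le M$ and $\log^2M\,\log(1/\delta)$ is at most a small multiple of $D$. At polynomial budget and inverse-polynomial tolerance, all certificates together therefore improve the ceiling's worst-case guarantee by at most a factor $O(\log^2D)$. At the same tolerance, error $\Omega(D^{1-2\gamma})$ survives $\exp(D^\gamma)$ probes, for every $0<\gamma<1/2$. No complexity assumption is used. The result concerns certificates that never accuse a Bayes model, and does not cover statistical tests that may.

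## 1 Introduction

The data law behind a trained diffusion model is unknown, so the model cannot be compared directly with its target. It can be compared with properties that all possible targets share. Verbii (2026) uses three such properties: the Jacobian $J$ of the noise predictor is symmetric, it obeys the ceiling $\sigma_t\lambda_{\max}(J)\le1$, and it satisfies $\sigma_t\operatorname{tr}J\le D$. The ceiling is also what makes an inverse DDIM step strongly convex. Verbii reports that pretrained image models violate it, which refutes them without any assumption on the data.

There are many ways to strengthen these tests. Higher derivatives of a Bayes score are posterior cumulants and must satisfy moment inequalities. Readings at different points and noise levels must come from one positive measure. One might hope that a moderate number of such checks exposes every model that is far from all Bayes predictors.

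We show that this hope fails in high dimension. We grant the certificate every valid inference from its readings, unlimited computation, and full knowledge of the model when it chooses where to look.

**Contributions.**

1. **The ceiling's guarantee** (Prop. 1). A model that survives all one-point Jacobian certificates has error at most $(1+\delta)D$.
2. **A nearly matching example** (Thm. 2). For any fixed derivative order, and in the range of $M$ and $\delta$ stated in the abstract, a model with error $\Omega(D/\log^2M)$ survives all $M$-point certificates. Its relative entropy to every noised data law obeys the same lower bound.
3. **A mechanism that hides a contradiction from probes** (Lemma 5). In a randomly labelled code near the capacity of the Gaussian channel, a noisy sample carries a constant amount of label information. Any short list of probes nevertheless depends, up to a tiny error, on a negligible fraction of the labels.

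## 2 Related Work

**Necessary conditions on denoisers.** Gribonval (2011) shows that a posterior mean under Gaussian noise is a proximal map. Reehorst and Schniter (2019) test practical denoisers for Jacobian symmetry. Verbii (2026), our starting point, turns positivity of the posterior covariance into a falsification procedure. Distribution-free moment bounds on that covariance appear in arXiv:2612.37978, whose sharpness example also places random atoms over a smooth background. These works give conditions that a Bayes denoiser must satisfy. We bound what all conditions on finitely many readings can detect.

**Recognising Gaussian convolutions.** Laplace transforms of positive measures are characterised by positive-definiteness conditions on arbitrarily many points (Widder, 1934). Related finite tests are used to certify nonclassical light (Bohmann et al., 2020). We know of no earlier superpolynomial lower bound on the number of points needed to refute a density that is far from every Gaussian convolution. Query lower bounds for diffusion sampling (Xun and Price, 2026) address a different task. There the algorithm has to find informative queries, whereas our certificate may be handed the best ones.

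**Borrowed ideas.** Lemma 4 is the parity construction of Grigoriev (2001) and Schoenebeck (2008), and we reprove the form we need. The density of our code lies in the second-order window around Poltyrev's capacity (Poltyrev, 1994; Ingber et al., 2013). Hiding a bit by random labelling goes back to Wyner (1975). Our way of explaining a list of readings resembles the detection loophole in Bell experiments (Pearle, 1970). Lemma 3 combines one Blahut–Arimoto update (Blahut, 1972) with the Gaussian log-Sobolev inequality. The new results are Lemma 5 and Theorem 2.

## 3 Preliminaries and Problem Setup

Write $\varphi_s$ for the centred Gaussian density with covariance $sI$, and $Z$ for a standard Gaussian vector. Dividing a DDPM latent by $\sqrt{\bar\alpha_t}$ puts it in the form $x_0+\sigma Z$. We choose units so that the smallest noise level of the schedule is $\sigma=1$. A *data law* is any probability measure $P$ on $\mathbb R^D$, and its marginals are $q^P_\sigma=P*\varphi_{\sigma^2}$.

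A *model* is a smooth positive probability density $p$ with finite second moment. It defines marginals and a noise predictor at every level $\sigma\ge1$:

$$
p_\sigma=p*\varphi_{\sigma^2-1},\qquad \varepsilon(y,\sigma)=-\sigma\nabla\log p_\sigma(y).
$$

Jacobian symmetry and the Fokker–Planck equation thus hold automatically. Restricting to this class only strengthens a lower bound.

The Tweedie–Miyasawa identity reads $\nabla^2\log q^P_\sigma=-\sigma^{-2}I+\sigma^{-4}\operatorname{Cov}(x_0\mid y)$. In our notation the ceiling is therefore

$$
\nabla^2\log p_\sigma(y)\succeq-\sigma^{-2}I. \tag{1}
$$

**Error.** A hypothesis-free test must accept the Bayes predictor of every data law. The only error it can hope to detect is the distance to the set of all such predictors:

$$
\operatorname{err}(p)=\inf_P\int\big|\nabla\log p-\nabla\log q^P_1\big|^2\,p .
$$

**Certificates.** A *probe* is a pair $(y,\sigma)\in\mathbb R^D\times[1,\infty)$. Fix a derivative order $k\ge2$ and a tolerance $\delta>0$. A data law $P$ *explains* a list of probes if, at each of them,

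$$
\big|\partial^\nu\log p_\sigma(y)-\partial^\nu\log q^P_\sigma(y)\big|\le\delta
\quad\text{for every multi-index }\nu\text{ with }0\le|\nu|\le k. \tag{2}
$$

A *certificate* is a list that no data law explains. The model is *$(M,\delta,k)$-consistent* if it has no certificate with at most $M$ probes.

This definition covers adaptive and randomised procedures. Consider one that makes at most $M$ probes and never rejects $\delta$-accurate readings of a Bayes model. It must accept every consistent model, because each transcript it can see is such a set of readings.

## 4 Proposed Construction

### 4.1 The ceiling, and the room above it

**Proposition 1 (The ceiling's guarantee).** *A model satisfying (1) everywhere has $\operatorname{err}(p)\le D$. A $(1,\delta,2)$-consistent model has $\operatorname{err}(p)\le(1+\delta)D$.* (Proof: App. A.1.)

**Theorem 2 (A model that cannot be refuted).** *There is an absolute constant $c>0$ and, for every $k\ge2$, a constant $C_k$ with the following property. Suppose that*

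$$
2\le D\le1/\delta\le M,\qquad C_k\log^2M\,\log(1/\delta)\le D .
$$

*Then there is a model $p$ on $\mathbb R^D$ such that:*

1. *$p$ is $(M,\delta,k)$-consistent;*
2. *$p$ satisfies (1) exactly, at every $y$ and every $\sigma\ge1$;*
3. *both $\operatorname{err}(p)$ and $\inf_P\mathrm{KL}(p\,\|\,q^P_1)$ are at least $cD/\log^2M$.*

(Proof: App. A.4.)

Scores can be close when densities are far apart, for instance when well-separated modes are reweighted. This difficulty disappears once we minimise over all data laws.

**Lemma 3 (From relative entropy to score error).** *Every model satisfies $\operatorname{err}(p)\ge2\inf_P\mathrm{KL}(p\,\|\,q^P_1)$.* (Proof: App. A.1.)

### 4.2 Parity constraints that are only locally satisfiable

Our model will behave as though its data solved an unsolvable system of parity equations. Write $\xi^T=\prod_{i\in T}\xi_i$.

**Lemma 4 (Grigoriev; Schoenebeck).** *There are absolute constants $\alpha,C_0>0$ such that, for all large $n$, there exist $m=32n$ triples $e\subset[n]$, signs $b_e$, and a multilinear polynomial $\mu(\xi)=\sum_T\hat\mu(T)\xi^T$ with these properties.*

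- *(a) $\sum_eb_e\xi^e\le m/4$ on $[-1,1]^n$. Also $\sum_id_i^2\le C_0n$, where $d_i$ counts the triples containing $i$.*
- *(b) $|\hat\mu(T)|\le1$ for all $T$, $\hat\mu(\emptyset)=1$, and $\hat\mu(e)=b_e$ for each triple.*
- *(c) $\mu(\xi)\ge0$ whenever $\xi\in\{-1,0,1\}^n$ has at most $\alpha n$ nonzero coordinates.*

(Proof: App. A.2.)

If the variables $\xi_i$ were coordinates of the data, third derivatives would expose the contradiction between (a) and (b). We therefore hide each variable in a code.

### 4.3 Labels that samples reveal and probes cannot exhaust

Fix $\theta>0$ and let $K$ be a large integer. Put

$$
B=2K^2,\qquad L=B^4,\qquad v=\tfrac54,\qquad v'=\frac{v}{1+\theta/K},\qquad \rho=e^{-\theta^2/2}.
$$

A *block* is the torus $\mathbb T=(\mathbb R/B\mathbb Z)^B$ with its uniform probability measure. We identify functions on $\mathbb T$ with periodic functions on $\mathbb R^B$. The heat kernel

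$$
\vartheta_s(z)=B^B\sum_{j\in B\mathbb Z^B}\varphi_s(z+j)
$$

has integral one over $\mathbb T$. A *labelled code* is a set $\mathcal C\subset\mathbb T$ of $Q$ atoms with labels $\ell(u)\in\{\pm1\}$, where

$$
Q=\lceil Q_0\rceil,\qquad Q_0=B^B(2\pi ev)^{-B/2}e^{K(\theta+2)} .
$$

For $s\ge0$ define $w_{u,s}(y)=\vartheta_{v+s}(y-u)/Q$ and

$$
U_s=\sum_uw_{u,s},\qquad \Lambda_s=\sum_u\ell(u)\,w_{u,s},\qquad
V_s=\frac1Q\sum_u\vartheta_{v'+s}(\cdot-u),\qquad W_s=U_s+V_s+1 .
$$

A superscript $R$ restricts a sum to the atoms of $R\subset\mathcal C$.

**Lemma 5 (The block).** *Fix $k$ and $\theta$. There is $A=A(\theta)\geq1$ such that, for all large $K$, some labelled code has the following properties.*

- *(a) If $|R|\le e^{5K/4}$, then $U^R_s\le\rho W_s$ everywhere, for every $s\ge0$.*
- *(b) For every list of at most $e^{K/4}$ pairs $(y,s)\in\mathbb T\times[0,L]$, there is a set $R$ with $|R|\le e^{5K/4}$ such that, at each pair and for all $|\nu|\le k$,*
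$$
\big|\partial^\nu(\Lambda_s-\Lambda^R_s)(y)\big|\le2e^{-K/4}W_s(y).
$$
- *(c) There is a measurable $g:\mathbb T\to[-A,A]$ with*
$$
\sup_x|\mathbb E\,g(x+Z)|\le1,\qquad \int g\Lambda_0\ge\tfrac34,\qquad \int gU_0=o(1)\ \text{ as }K\to\infty .
$$
*Moreover $|\int\Lambda_0|\le e^{-K}$.*

(Proof: App. A.3.)

By (b), the labels outside a small set can be erased without disturbing the given probes. By (a), that small set accounts for little of $W_s$, even at its own atoms. Part (c) supplies a label estimator whose mean no clean input can push outside $[-1,1]$.

### 4.4 The model

Take $\theta=\sqrt{12/\alpha}$, so that $\rho^\alpha=e^{-6}$. For a large constant $C_1=C_1(k)$, set

$$
n=\lceil C_1\log(1/\delta)\rceil,\qquad K=20\lceil C_1\log M\rceil\ge20n .
$$

On $\mathbb T^n$, write $\mathbf W_s(y)=\prod_iW_s(y_i)$ and define

$$
f_s(y)=e^{-2n}\,\mathbf W_s(y)+\sum_{u_1,\dots,u_n\in\mathcal C}\mu\big(\ell(u_1),\dots,\ell(u_n)\big)\prod_{i=1}^nw_{u_i,s}(y_i). \tag{3}
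$$

Then $f_s=f_0*\varphi_s$. The sum in (3) is a signed Gaussian mixture. The first term, which we call the *mask*, has exponentially small mass $(3e^{-2})^n$. It dominates wherever the negative coefficients could otherwise be seen.

For $C_k$ large, $r=\lfloor D/(nB)\rfloor$ is at least one. Let $F_s$ be the product of $r$ copies of $f_s$ on disjoint groups of coordinates of $\mathbb R^D$, constant in any remaining coordinates. The model is

$$
p=\frac{\varphi_LF_0}{\int\varphi_LF_0}. \tag{4}
$$

Its positivity is proved together with its consistency.

## 5 Consequences at Three Budgets

Fix $k$ and $a\ge1$, and let $D$ be large. Theorem 2 gives the following bounds.

| Probes $M$ | Tolerance $\delta$ | Error that can escape every certificate |
|---|---|---|
| $D^a$ | $D^{-a}$ | $cD/(a\log D)^2$ |
| $\exp(D^\gamma)$, $0<\gamma<\frac12$ | $D^{-a}$ | $cD^{1-2\gamma}$ |
| $\exp(D^\gamma)$, $0<\gamma<\frac13$ | $\exp(-D^\gamma)$ | $cD^{1-2\gamma}$ |

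By Proposition 1, any error above $(1+\delta)D$ has a certificate consisting of a single Jacobian trace. The first row thus determines the largest error that escapes polynomial-size certificates, up to a factor $O(\log^2D)$.

## 6 Discussion and Conclusion

**What a passed test means.** Verbii's falsifications remain valid when they fire. Passing them says little, and the same is true of every extension within the budgets of Theorem 2. The model (4) is conservative, follows the heat equation exactly, and obeys the ceiling everywhere. It also satisfies Verbii's sampled-point identity under its own marginals, since $\int\Delta p_\sigma=0$. Each short list of its readings is explained by a data law, but that law has to change with the list.

**Limitations.** The upper and lower bounds differ by a factor of order $\log^2M$, and we do not close this gap. The proof needs a positive tolerance, and it does not reach budgets of $\exp(\sqrt D)$. The error is measured at the smallest noise level, and probes below that level are not allowed. Some noise floor is essential for such an example, because a positive solution of the heat equation for all $\sigma>0$ is the flow of a positive measure (Widder, 1944). The example is a worst case with an exponentially large description, and $c$ is small and not explicit. We do not claim that trained networks resemble it.

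**An open question.** A test that draws random probes, and may occasionally reject a Bayes model, falls outside our definition. Whether such tests can do substantially better at polynomial cost remains open.

## References

- R. Blahut. Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*, 1972.
- M. Bohmann, E. Agudelo, J. Sperling. Probing nonclassicality with matrices of phase-space distributions. *Quantum*, 2020.
- *Distribution-Free Regularity Bounds for Diffusion Models.* arXiv:2612.37978, 2026.
- R. Gribonval. Should penalized least squares regression be interpreted as maximum a posteriori estimation? *IEEE Trans. Signal Process.*, 2011.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
- L. Gross. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- A. Ingber, R. Zamir, M. Feder. Finite-dimensional infinite constellations. *IEEE Trans. Inf. Theory*, 2013.
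- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- P. Pearle. Hidden-variable example based upon data rejection. *Phys. Rev. D*, 1970.
- G. Poltyrev. On coding without restrictions for the AWGN channel. *IEEE Trans. Inf. Theory*, 1994.
- E. Reehorst, P. Schniter. Regularization by denoising: clarifications and new interpretations. *IEEE Trans. Comput. Imaging*, 2019.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.
- G. Verbii. One Inverse Step is a Convex Program: Bayes-Limit Calibration of Diffusion Inversion. arXiv:2608.23094, 2026.
- D. Widder. Necessary and sufficient conditions for the representation of a function by a doubly infinite Laplace integral. *Bull. AMS*, 1934.
- D. Widder. Positive temperatures on an infinite rod. *Trans. AMS*, 1944.
- A. Wyner. The wire-tap channel. *Bell Syst. Tech. J.*, 1975.
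- Z. Xun, E. Price. Query Lower Bounds for Diffusion Sampling. arXiv:2604.10857, 2026.

## A Full Proofs

Below, $C$ denotes a constant that depends at most on $k$ and may change from line to line.

### A.1 Proposition 1 and Lemma 3

**Proof of Proposition 1.** Every $q^P_1$ obeys (1). Consistency at the probe $(y,1)$ therefore gives $\Delta\log p(y)\ge-(1+\delta)D$. If $p$ itself obeys (1), this holds with $\delta=0$.

For a smooth compactly supported $\chi$ with values in $[0,1]$, put $I_\chi=\int\chi^2|\nabla\log p|^2p$. Integration by parts and Cauchy–Schwarz give

$$
I_\chi=-\int\chi^2(\Delta\log p)\,p-2\int\chi\,\nabla\chi\cdot\nabla p\le(1+\delta)D+2\|\nabla\chi\|_\infty\sqrt{I_\chi}.
$$

Letting $\chi\to1$ with $\|\nabla\chi\|_\infty\to0$ yields $\int|\nabla\log p|^2p\le(1+\delta)D$. For $P=N(0,aI)$ we have $\nabla\log q^P_1=-y/(1+a)$, which tends to zero in $L^2(p)$ as $a\to\infty$. ∎

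**Proof of Lemma 3.** Fix $P$, and put $h=p/q^P_1$ and $\bar h=h*\varphi_1$. Then $P'(dx)=\bar h(x)P(dx)$ is a probability measure. For $P$-almost every $x$, the log-Sobolev inequality for $N(x,I)$ (Gross, 1975) states that

$$
\int h(y)\log\frac{h(y)}{\bar h(x)}\,\varphi_1(y-x)\,dy\le\frac12\int h(y)\,|\nabla\log h(y)|^2\varphi_1(y-x)\,dy .
$$

Integrate against $P$. The right side becomes $\frac12\int|\nabla\log h|^2p$. The left side becomes the relative entropy of $h(y)\varphi_1(y-x)P(dx)\,dy$ with respect to $\varphi_1(y-x)P'(dx)\,dy$. Passing to the $y$-marginals, it is at least $\mathrm{KL}(p\,\|\,q^{P'}_1)$. ∎

### A.2 Lemma 4

Choose the triples and signs independently and uniformly. By Hoeffding's inequality, $\sum_eb_e\xi^e>m/4$ at some vertex of the cube with probability at most $2^ne^{-m/32}=o(1)$. Multilinearity extends the bound from the vertices to $[-1,1]^n$. Since $\mathbb E\sum_id_i^2=O(n)$, the degree bound holds with probability at least $1/2$ for a suitable $C_0$.

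The probability that some $j$ triples cover at most $13j/8$ variables is bounded by

$$
\binom mj\binom n{\lfloor13j/8\rfloor}\Big(\frac{13j}{8n}\Big)^{3j}\le\big(C'(j/n)^{3/8}\big)^j,
$$

with $C'$ absolute. For a small absolute $\beta>0$, these bounds sum to $o(1)$ over $1\le j\le\beta n$. Fix an instance that satisfies (a) and avoids all these events.

For a set $E$ of triples, let $\partial E$ be the set of variables covered an odd number of times. If $|E|\le\beta n$, counting the variables covered exactly once gives

$$
|\partial E|\ge2\cdot\tfrac{13}8|E|-3|E|=\tfrac14|E|. \tag{5}
$$

Let $\alpha=\beta/8$ and $\mathcal F=\{E:|E|\le\beta n,\ |\partial E|\le\alpha n\}$. Define

$$
\mu(\xi)=\sum_{E\in\mathcal F}\Big(\prod_{e\in E}b_e\Big)\xi^{\partial E}.
$$

By (5), every member of $\mathcal F$ has size at most $\beta n/2$. Applying (5) to a symmetric difference then shows that $E\mapsto\partial E$ is injective on $\mathcal F$. The empty set and the singletons belong to $\mathcal F$, which proves (b).

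Now let $\xi\in\{-1,0,1\}^n$ have support $S$ with $|S|\le\alpha n$. The nonzero terms of $\mu(\xi)$ are indexed by $\{E\in\mathcal F:\partial E\subset S\}$. This family is a group under symmetric difference, and the summand is a $\pm1$-valued character of it. The sum is therefore zero or the order of the group, which proves (c). ∎

### A.3 Lemma 5

Choose the atoms independently and uniformly on $\mathbb T$, with independent uniform labels. Property (a) is deterministic, and we show that (b) and (c) hold with probability $1-o(1)$.

**Step 0: kernel estimates.** For $s\ge1$ and $|\nu|\le k+2$,

$$
|\partial^\nu\vartheta_s|\le(CB)^{|\nu|}\vartheta_s. \tag{6}
$$

To see this, take $s=1$ and one coordinate $z\in[-B/2,B/2]$. The ratio of the $a$-th derivative to the function is, up to sign, an average of the Hermite polynomial values $\mathrm{He}_a(z+jB)$ over $j\in\mathbb Z$. The weight of $j$ is at most $e^{-|j|(|j|-1)B^2/2}$, so the average is $O(B^a)$. Taking products over coordinates and convolving with $\varphi_{s-1}$ gives (6).

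Let $\mathcal N$ be a grid in $\mathbb T\times[0,L]$ with mesh at most $e^{-K}$ and $\log|\mathcal N|=O(K^3)$. Suppose that $(y,s)$ and $(y',s')$ differ by at most $e^{-K}$ in each coordinate, with $s,s'\ge1$. By (6) and the heat equation,

$$
|\partial^\nu\vartheta_s(y)-\partial^\nu\vartheta_{s'}(y')|\le B^Ce^{-K}\vartheta_s(y)\qquad(|\nu|\le k). \tag{7}
$$

Define the standardised radius

$$
t(z)=\frac{B-|z|^2/v}{2K},\qquad\text{so that}\qquad B^B\varphi_v(z)=Q_0\,e^{K(t(z)-\theta-2)} . \tag{8}
$$

On the torus, $t$ is evaluated at the shortest lift. As $K\to\infty$, $t(\sqrt vZ)$ converges in law to $N(0,1)$.

**Step 1: proof of (a).** Completing the square, and using $\log(1+x)\ge x-x^2/2$, gives

$$
\varphi_v\,e^{\theta t}=e^{\theta K}(1+\theta/K)^{-K^2}\varphi_{v'}\le e^{\theta^2/2}\varphi_{v'} .
$$

Hence $\varphi_v\le\rho\varphi_{v'}$ wherever $t\ge\theta$. Where $t<\theta$, (8) gives $B^B\varphi_v\le Qe^{-2K}$.

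All lifts other than the shortest have a coordinate of size at least $B/2$. Together they contribute at most $B^B\cdot6Be^{-B^2/10}\le Qe^{-2K}$ to $\vartheta_v$. Therefore

$$
\vartheta_v\le\rho\,\vartheta_{v'}+2Qe^{-2K}.
$$

Convolve this inequality with $\varphi_s$, divide by $Q$, and sum its translates over $R$. For large $K$ we obtain

$$
U^R_s\le\rho V_s+2e^{-3K/4}\le\rho W_s .
$$

**Step 2: proof of (b).** Condition on the positions of the atoms. Call $u$ *heavy* at $(y,s)$ if $w_{u,s}(y)>e^{-K}W_s(y)$. At most $e^K$ atoms are heavy at one pair, because $U_s\le W_s$.

Given a list of at most $e^{K/4}$ grid points, let $R$ consist of the atoms that are heavy at some point of the list. Then $|R|\le e^{5K/4}$, and $R$ does not depend on the labels. At each point of the list,

$$
\frac{\partial^\nu(\Lambda_s-\Lambda^R_s)}{W_s}=\sum_{u\notin R}\ell(u)\,\frac{\partial^\nu w_{u,s}}{W_s}.
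$$

By (6), the squared coefficients of the labels sum to at most $(CB)^{2k}e^{-K}$. By Hoeffding's inequality, the sum exceeds $e^{-K/4}$ in absolute value with probability at most

$$
2\exp\!\Big(-\frac{e^{K/2}}{2(CB)^{2k}}\Big).
$$

There are $\exp(O(K^3e^{K/4}))$ choices of list, point and $\nu$. With probability $1-o(1)$, none of these events occurs. For an arbitrary list, round each pair to the grid and use the set $R$ of the rounded list. By (7), the bound at the original pairs is $2e^{-K/4}$.

**Step 3: a scalar estimator.** Let $\phi_s$ denote the one-dimensional Gaussian density of variance $s$. Consider the functions $\psi*\phi_{24/25}$ with $\psi$ continuous and supported in $[\theta+3,\theta+4]$. They are dense in $C_0(\mathbb R)$, by the Hahn–Banach theorem. Indeed, if a finite signed measure annihilates them, its convolution with $\phi_{24/25}$ vanishes on an interval. That convolution is analytic, so it vanishes identically, and the measure is zero.

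Choose $\psi$ so that $\psi*\phi_{24/25}$ is uniformly within $0.01$ of $0.9e^{-x^2}$, and let $A=\max(1,\|\psi\|_\infty)$. Since $\phi_1=\phi_{24/25}*\phi_{1/25}$,

$$
\int\psi\,\phi_1\ge\frac{0.9}{\sqrt{1.08}}-0.01>0.85. \tag{9}
$$

We claim also that

$$
\limsup_{K\to\infty}\ \sup_{a\in\mathbb R^B}\big|\mathbb E\,\psi(t(a+Z))\big|\le0.91. \tag{10}
$$

The variable $t(a+Z)$ has mean $\bar t=(B/4-|a|^2)/(2Kv)$ and variance

$$
\frac{2B+4|a|^2}{4K^2v^2}=\frac{24}{25}-\frac{2\bar t}{Kv}.
$$

Along any sequence with $K\to\infty$, pass to a subsequence on which $\bar t$ converges or $|\bar t|\to\infty$. In the first case, rotate $a$ so that its coordinates are equal. The central limit theorem then gives the limit law $N(\lim\bar t,\,24/25)$, under which $|\mathbb E\psi|\le0.91$. In the second case, Chebyshev's inequality shows that the expectation tends to zero. This proves (10).

**Step 4: definition of $g$ and its integrals.** Let $\mathcal B_u=\{y:t(y-u)\ge\theta+3\}$. This is a ball whose squared radius lies strictly between $1.2B$ and $1.25B$ for large $K$. On it, (8) gives $\vartheta_v(\cdot-u)\ge Q_0e^K$. Hence its measure satisfies

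$$
Q\,|\mathcal B_u|\le2e^{-K}. \tag{11}
$$

Call $u$ *isolated* if $\mathcal B_u$ contains no other atom. Put $g(y)=\ell(u)\psi(t(y-u))$ if $y$ lies in exactly one ball $\mathcal B_u$ and that $u$ is isolated. Put $g(y)=0$ otherwise.

Draw $u$ uniformly from the code and let $Y=u+\sqrt vZ$. By (11), the probability that another atom's ball contains $u$ or $Y$ is at most $4e^{-K}$ on average over codes. By Markov's inequality it is $o(1)$ for all but an $o(1)$ fraction of codes. Outside this event, $g(Y)=\ell(u)\psi(t(Y-u))$. Also, $\sqrt vZ$ is its own shortest lift with probability $1-o(1)$. Writing $\bar\ell=Q^{-1}\sum_u\ell(u)=\int\Lambda_0$, we get

$$
\int g\Lambda_0=\int\psi\phi_1+o(1),\qquad \int gU_0=\bar\ell\int\psi\phi_1+o(1).
$$

Since $Q\ge e^{3K}$, we have $|\bar\ell|\le e^{-K}$ with probability $1-o(1)$. Together with (9), this proves all of (c) except the supremum bound.

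**Step 5: the bound for every clean input.** Given $x\in\mathbb T$, call an atom *near* if its squared distance to $x$ is at most $0.3B$, and *far* otherwise. Let $\omega(x-u)=\Pr(x+Z\in\mathcal B_u)$.

For a far atom, $\omega(x-u)\le e^{-c_0B}$ with $c_0>0$ absolute. Indeed, let $a$ be the shortest lift of $x-u$. Outside an event of probability $e^{-c_0B}$, we have $0.99B\le|Z|^2\le4B$ and $|\langle a,Z\rangle|\le0.01|a|^2$. Then $|a+Z|^2\ge1.28B$. Every other lift has length at least $B/2$, so it cannot reach the ball either.

For fixed $x$, consider

$$
\Sigma(x)=\sum_u\min\{\omega(x-u),\,e^{-c_0B}\}.
$$

Its terms are independent and lie in $[0,e^{-c_0B}]$, and its mean is at most $2e^{-K}$ by (11). Chernoff's inequality gives

$$
\Pr\big(\Sigma(x)>4e^{-K}\big)\le\exp\!\big(-\tfrac23e^{c_0B-K}\big).
$$

Take a union bound over the spatial grid. Since $\omega$ is the convolution of an indicator with $\vartheta_1$, (7) extends the estimate off the grid. With probability $1-o(1)$ over the code, $\Sigma(x)\le8e^{-K}$ for every $x$. Thus, uniformly in $x$, the point $x+Z$ avoids the balls of all far atoms with probability $1-o(1)$.

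Two near atoms are within squared distance $1.2B$ of each other, so neither is isolated. There are therefore two cases.

- If no near atom is isolated, then $g(x+Z)=0$ with probability $1-o(1)$.
- Otherwise there is exactly one near atom $u$. With probability $1-o(1)$ we have $g(x+Z)=\ell(u)\psi(t(a+Z))$, where $a$ is the shortest lift of $x-u$.

In both cases, (10) and $|g|\le A$ give $|\mathbb E\,g(x+Z)|\le0.91+o(1)\le1$. ∎

### A.4 Theorem 2

Taking $C_1$ large makes $n$ and $K$ as large as Lemmas 4 and 5 require. It also gives

$$
n(M+1)\le e^{K/4},\qquad e^{-n}\le\delta^{C_1}\le D^{-C_1}.
$$

We then choose $C_k$ so that the hypothesis implies $nB\le D$.

**Step 1: a positive mixture that matches given readings.** Fix at most $M+1$ pairs $(y,s)\in\mathbb T^n\times[0,L]$. Apply Lemma 5(b) to all their block components $(y_i,s)$, obtaining one set $R$. Let $\ell^R$ equal $\ell$ on $R$ and zero elsewhere.

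Define $f^R_s$ by (3) with $\ell^R$ in place of $\ell$. Define $f^+_s$ from $f^R_s$ by replacing each coefficient $\mu(\ell^R(u_1),\dots,\ell^R(u_n))$ with its positive part. Then $f^+_s=f^+_0*\varphi_s$, and by (6),

$$
f^+_s\ge e^{-2n}\mathbf W_s,\qquad |\partial^\nu f^+_s|\le(CB)^{|\nu|}f^+_s . \tag{12}
$$

We first compare $f$ with $f^R$. Expanding $\mu$ in (3) gives

$$
f_s=e^{-2n}\mathbf W_s+\sum_T\hat\mu(T)\prod_{i\in T}\Lambda_s(y_i)\prod_{i\notin T}U_s(y_i). \tag{13}
$$

The same formula holds for $f^R_s$, with $\Lambda^R_s$ in place of $\Lambda_s$. By telescoping, $f_s-f^R_s$ is a sum of at most $n2^n$ products, each containing one factor $\Lambda_s-\Lambda^R_s$. Every other factor has its derivatives of order $j$ bounded by $(CB)^jW_s$. At the chosen pairs, for $|\nu|\le k$, Lemma 5(b) and $K\ge20n$ give

$$
|\partial^\nu(f_s-f^R_s)|\le(CB)^k\,n2^{n+1}e^{-K/4}\,\mathbf W_s\le(CB)^ke^{-4n}\mathbf W_s .
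$$

Next we compare $f^R$ with $f^+$. By Lemma 4(c), a coefficient of $f^R_s$ can be negative only when $S=\{i:u_i\in R\}$ has more than $\alpha n$ elements. Every coefficient has size at most $2^n$. For a fixed such $S$, Lemma 5(a) bounds the sum of the corresponding kernel products by

$$
\prod_{i\in S}U^R_s(y_i)\prod_{i\notin S}U_s(y_i)\le\rho^{\alpha n}\mathbf W_s=e^{-6n}\mathbf W_s .
$$

Summing over $S$ and using (6),

$$
|\partial^\nu(f^+_s-f^R_s)|\le(CB)^k4^ne^{-6n}\mathbf W_s\le(CB)^ke^{-4n}\mathbf W_s .
$$

The two comparisons and (12) yield, at each chosen pair,

$$
|\partial^\nu(f_s-f^+_s)|\le2(CB)^ke^{-2n}f^+_s .
$$

Since $B\le D$, the factor on the right is below $1/2$ for $C_1$ large. Any single pair may be chosen, so $f_0>0$ everywhere and (4) defines a model. Finally, the quotient and chain rules, together with (12), give at each chosen pair

$$
\big|\partial^\nu\log(f_s/f^+_s)\big|\le B^Ce^{-2n}\le e^{-n}\qquad(|\nu|\le k). \tag{14}
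$$

**Step 2: consistency.** Fix $\sigma\ge1$, and put $\tau=L/(L+\sigma^2-1)$ and $s=\tau(\sigma^2-1)$, so that $\tau\le1$ and $s\in[0,L)$. Gaussian conditioning gives

$$
p_\sigma(y)=\varphi_{L+\sigma^2-1}(y)\,\frac{F_s(\tau y)}{F_L(0)} . \tag{15}
$$

Given $M$ probes, form the corresponding pairs $(\tau y,s)$ and add the pair $(0,L)$. Apply Step 1 separately to each of the $r$ copies, and let $F^+$ be the product of the resulting functions $f^+$.

The density $q=\varphi_LF^+_0/\int\varphi_LF^+_0$ is a countable mixture of Gaussians with nonnegative weights. Their covariances are diagonal, with entries at least $(1/v'+1/L)^{-1}\ge1.1$. Hence $q=P'*\varphi_{1.1}$ for a probability measure $P'$, and $q=q^P_1$ for the data law $P=P'*\varphi_{0.1}$.

Formula (15) holds for $q^P_\sigma$ with $F^+$ in place of $F$. By (14), the left side of (2) is at most $2re^{-n}\le\delta$ at every probe. This proves assertion 1.

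**Step 3: the ceiling.** Apply Step 2 to a single probe $(y,\sigma)$. Since $q^P_\sigma=P'*\varphi_{\sigma^2+0.1}$,

$$
\nabla^2\log q^P_\sigma\succeq-\frac{I}{\sigma^2+0.1}\succeq\Big(-\frac1{\sigma^2}+\frac1{11\sigma^4}\Big)I .
$$

By (14) and (15), the entries of $\nabla^2\log(p_\sigma/q^P_\sigma)(y)$ have size at most $\tau^2e^{-n}$. Also $\tau\le L/\sigma^2\le D^4/\sigma^2$. The operator norm of this matrix is therefore at most $D^9e^{-n}\sigma^{-4}\le1/(11\sigma^4)$. This proves assertion 2.

**Step 4: distance from every data law.** With $g$ from Lemma 5(c), define on one copy

$$
H(y)=\sum_eb_e\prod_{i\in e}g(y_i).
$$

Fix a triple $e$ and integrate $\prod_{i\in e}g(y_i)$ against (13) at $s=0$. Recall that $\int U_0=1$. There are four kinds of terms.

- The mask contributes at most $A^3(3e^{-2})^n$ in absolute value.
- Terms with $T\not\subset e$ contain a factor $\int\Lambda_0$, and total at most $2^nA^3e^{-K}$ in absolute value.
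- The seven terms with $T\subsetneq e$ contain a factor $\int gU_0=o(1)$.
- The term $T=e$ equals $b_e(\int g\Lambda_0)^3$.

Thus $\int Hf_0\ge\big((3/4)^3-o(1)\big)m$. The same expansion gives $\int f_0=1+o(1)$.

Under $p$, one copy reduced modulo $B$ has density proportional to $f_0\,\vartheta_L^{\otimes n}$. By Poisson summation, each of the $nB$ one-dimensional factors of $\vartheta_L^{\otimes n}$ equals $1+O(e^{-B^2})$. Their product is therefore uniformly $1+o(1)$. Let $\mathcal H$ be the sum of $H$ over the $r$ copies. Since $f_0>0$ and $|H|\le A^3m$, for $C_1$ large we obtain

$$
\mathbb E_p\mathcal H\ge0.4\,mr. \tag{16}
$$

Now fix any $x\in\mathbb R^D$. The block variables $g(x_i+Z_i)$ are independent, and by Lemma 5(c) their means lie in $[-1,1]$. Lemma 4(a) therefore gives $\mathbb E\,\mathcal H(x+Z)\le mr/4$.

The bounded-differences inequality (McDiarmid, 1989) states that $\log\mathbb Ee^{\lambda(G-\mathbb EG)}\le\frac{\lambda^2}8\sum_ic_i^2$ when $G$ is a function of independent arguments and changing the $i$-th moves it by at most $c_i$. Here $c_i=2A^3d_i$. So for $\lambda>0$,

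$$
\log\mathbb E\,e^{\lambda\mathcal H(x+Z)}\le\tfrac14\lambda mr+\tfrac12\lambda^2A^6C_0\,nr .
$$

This bound is uniform in $x$, so it also holds under every $q^P_1$. The variational inequality for relative entropy, together with (16) and $m=32n$, gives

$$
\mathrm{KL}(p\,\|\,q^P_1)\ge\lambda\,\mathbb E_p\mathcal H-\log\mathbb E_{q^P_1}e^{\lambda\mathcal H}\ge\big(4.8\,\lambda-\tfrac12A^6C_0\lambda^2\big)\,nr .
$$

The constant $A$ depends only on $\theta=\sqrt{12/\alpha}$, so it is absolute. Optimising over $\lambda$ bounds the relative entropy below by an absolute multiple of $nr$. Finally,

$$
nr\ge\frac{D}{2B}=\frac{D}{4K^2}. \tag{17}
$$

**Step 5: the constant.** Since $K\le40C_1\log M$, (17) and Lemma 3 give assertion 3 with a constant of order $C_1^{-2}$. It remains to check that $C_1$ can be taken independent of $k$.

The order $k$ enters the argument in two places: the requirement that $K$ be large in Lemma 5, and the inequalities of the form $B^Ce^{-n}\le1$ in Step 1. The hypothesis forces $D\ge C_k\log^32$, so by enlarging $C_k$ we may assume that $D$ exceeds any threshold depending on $k$. Since $K\ge20n\ge20\log D$, this settles the first requirement.

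For the second, suppose first that $\log M\le1/\delta^{1/(10C)}$, where $C\geq1$ is the largest exponent that occurs. Then $B^C\le e^n$ for an absolute $C_1$ and large $D$, and the proof above applies unchanged. In the remaining case, replace $n$ by

$$
n'=\big\lceil C_1\log(1/\delta)+C\log B\big\rceil .
$$

Here $C\log B=O_k(\log\log M)$, which is $o(\log M)$ as $D\to\infty$. Redefining $K=40\lceil C_1\log M\rceil$ therefore preserves $K\ge20n'$, and we now have $B^C\le e^{n'}$. The hypothesis gives $\log M\le D\le1/\delta$, so $n'=O_k(\log(1/\delta))$, and $n'B\le D$ holds for $C_k$ large. Steps 1–4 apply with $n'$ in place of $n$.

In both cases $K$ is at most an absolute multiple of $\log M$. Thus (17) and Lemma 3 give assertion 3 with an absolute constant $c$. ∎
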